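\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dir}{\mathrm{dir}}
\newcommand{\und}{\mathrm{und}}

\title[Convergence thresholds for escape time partitioning]{Sharp convergence thresholds for escape time partitioning of directed and undirected graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Boyd, Fraiman, Marzuola, Mucha and Osting partition a graph by a rearrangement scheme based on the reciprocals of the regularized escape times $E_j$ of the classes. We determine for which powers $p>0$ the scheme for $\sum_j E_j^{-p}$ must terminate, when ties favor the current label. On directed graphs whose stationary probabilities differ by a factor of at most $\kappa$, termination holds for all graphs, regularization parameters and initial partitions if and only if
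\[
p\le \frac{3\sqrt\kappa+1}{3\kappa+3\sqrt\kappa+2}.
\]
We also find the exact threshold for undirected graphs, which is below $1$ for $\kappa>1$ and is asymptotic to $2/\log\kappa$. For weighted directed graphs on $n$ vertices, with loops allowed, the threshold is $1/(\sqrt n+O(1))$. For the original algorithm with its recommended parameters, we construct unweighted directed graphs on which a random initialization leads to an infinite run with probability arbitrarily close to one. In contrast, for $p\le1$ every local minimizer of the relaxed energy is a partition.
\end{abstract}

\maketitle

\section{Introduction}

Most objectives for graph partitioning reward classes that are well separated, and include a normalization that prevents one class from absorbing the others. The normalized cut \cite{SM} is a standard example. Rearrangement methods optimize such objectives by solving a problem on the whole graph for each class and then relabeling all vertices at once. They include the graph Merriman--Bence--Osher scheme \cite{vG} and the algorithms for Dirichlet and Beltrami partitions \cite{OWO,ZO}. A simultaneous update can overshoot, and the usual protection against this is concavity of a relaxed energy. This is how Osting, White and Oudet \cite{OWO} prove that their algorithm terminates.

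Boyd, Fraiman, Marzuola, Mucha and Osting \cite{BFMMO} introduced a method of this kind that respects edge directions. It scores a class by a regularized time $E$ that a random walker needs to leave it. They prove that $E$ is convex, which gives convergence of their subgraph detector. For partitioning they propose the energy $\sum_j1/E_j$, in which the reciprocal supplies the normalization, and they leave open whether it has the bang-bang property. They then pass to $\sum_j(1+\delta E_j)^{-1}$, argue that it is concave for small $\delta$, and report that taking $\delta$ equal to the regularization parameter works in practice. A descent property for the resulting algorithm is stated in \cite[\S2.2.2]{BFMMO}, with the proof left to the reader.

In the present work, we find how strong the normalization can be before convergence is lost. We consider $\sum_jE_j^{-p}$, where a larger $p$ penalizes a class with a short escape time more heavily. We compute the largest $p$ for which $E^{-p}$ is always concave, in terms of the spread of the stationary distribution, and show that the algorithm can cycle for every larger $p$. We also show that the algorithm of \cite{BFMMO}, with its recommended parameters, need not terminate. Hence no energy decreases strictly at all of its nonstationary steps.

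From a probabilistic point of view, concavity of $E^{-p}$ is a lower bound of $p$ on the squared coefficient of variation of additive functionals of an absorbed Markov chain. The closest results we know concern absorption times. Aldous and Shepp \cite{AS} proved the sharp bound $1/n$ for chains with $n$ transient states. Pal, Reuveni and Rahav \cite{PRR} proved the bound $1/(1+\Sigma/2)$, where $\Sigma$ is the entropy production, and our estimate \eqref{e:asym} has the same form. Our chains have additional structure, because the walker in the definition of $E$ starts uniformly. This improves $1/n$ to $1/(\sqrt n+1)$ and leads to exact constants in terms of the stationary distribution.

\subsection{Formulation and Main Results}

All graphs are strongly connected and have $n\ge2$ vertices. Weights and loops are allowed unless the graph is called \emph{simple}; a simple directed graph may contain pairs of opposite arcs. Let $A$ be the adjacency matrix, $d=A1$, $D=\operatorname{diag}(d)$, $L=D-A$ and $P=D^{-1}A$. If $\pi$ is the stationary distribution of $P$, put
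\[
\kappa(G)=\max_i\pi_i\big/\min_i\pi_i.
\]
For undirected graphs, and more generally for Eulerian graphs (equal in- and out-degree at each vertex), this is the ratio of the largest degree to the smallest.

We identify a vector with the corresponding diagonal matrix and write $\odot$ for the entrywise product. For a potential $X\ge0$, $X\ne0$, the matrix $(L+X)^{-1}$ has positive entries. Set
\begin{equation}\label{e:uv}
u=(L+X)^{-1}d,\qquad v=(L+X)^{-T}1,\qquad E(X)=\langle 1,u\rangle .
\end{equation}
For $S\subsetneq V$ and $X=\varepsilon^{-1}(1-\chi_S)$, the quantity $E(X)/n$ tends to the average mean escape time from $S$ as $\varepsilon\to0$.

Fix $\varepsilon>0$, an exponent $p>0$ and a shift $\gamma\ge0$. Given a partition $V=S_1\amalg\dots\amalg S_K$, with empty classes allowed, let $u_j,v_j,E_j$ be the quantities \eqref{e:uv} for $X_j=\varepsilon^{-1}(1-\chi_{S_j})$. The \emph{partitioner} for the energy $\sum_j(\gamma+E_j)^{-p}$ simultaneously moves each vertex $i$ to a class that maximizes the \emph{score}
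\begin{equation}\label{e:score}
\sigma_j(i)=\frac{u_j(i)\,v_j(i)}{(\gamma+E_j)^{1+p}}.
\end{equation}
A vertex keeps its label if that label is among the maximizers. The partitioner terminates when no vertex moves, or when one class is all of $V$, in which case \eqref{e:uv} is undefined. Our nontermination results hold for every way of breaking ties.

The reciprocal energy \cite[(2.10)]{BFMMO} is the case $p=1$, $\gamma=0$. Up to tie-breaking, Algorithm~2 of \cite{BFMMO} is the case $p=1$, $\gamma=1/\varepsilon$, and the recommended regularization is $\varepsilon=C/\|L\|_{\rm Fro}$ with $C=50$.

For $\kappa\ge1$ we write $\lambda=\frac12\log\kappa$ throughout. Put $\theta_0=\tanh(\lambda/2)$ and $m(r)=\tanh((\lambda-r)/2)$, and define
\begin{equation}\label{e:F}
F_\dir=\frac{1+\theta_0+\theta_0^2}{3},\qquad
F_\und=\sup_{0<r<\lambda}\frac{r\,m(r)^2}{r+2m(r)},
\end{equation}
with $F_\und=0$ if $\kappa=1$. The two thresholds are
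\[
p_\dir(\kappa)=\frac{1-F_\dir}{1+F_\dir}=\frac{3\sqrt\kappa+1}{3\kappa+3\sqrt\kappa+2},
\qquad
p_\und(\kappa)=\frac{1-F_\und}{1+F_\und}.
\]

\begin{theorem}[Exact thresholds]\label{t:kappa}
Let $\kappa\ge1$ and $p>0$.
\begin{enumerate}
\item[(i)] If $p\le p_\dir(\kappa)$, then on every graph with $\kappa(G)\le\kappa$ the function $E^{-p}$ is concave, and the partitioner terminates for all $K$, $\varepsilon$, $\gamma$ and all initial partitions.
\item[(ii)] If $p>p_\dir(\kappa)$, there is an $\varepsilon>0$ with the following property. For every $\gamma\ge0$, there is a simple Eulerian graph with $\kappa(G)\le\kappa$ on which the partitioner with $K=2$ has an orbit of period two.
\end{enumerate}
Both statements hold for undirected graphs with $p_\und$ in place of $p_\dir$.
\end{theorem}

In particular, the threshold for regular Eulerian graphs is $p_\dir(1)=1/2$. For undirected graphs, $p_\und(\kappa)<1$ as soon as $\kappa>1$. The bound $F_\und\le\lambda/(\lambda+2)$ and the choice $r=\lambda-2\log\lambda$ in \eqref{e:F} give
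\begin{equation}\label{e:asym}
p_\und(\kappa)\ge\frac1{1+\frac12\log\kappa},\qquad p_\und(\kappa)\sim\frac2{\log\kappa}\quad(\kappa\to\infty).
\end{equation}

\begin{theorem}[Dependence on the number of vertices]\label{t:n}\leavevmode
\begin{enumerate}
\item[(i)] If $0<p\le1/(\sqrt n+1)$, the conclusions of Theorem~\ref{t:kappa}(i) hold on every graph with $n$ vertices.
\item[(ii)] Let $n\ge16$ and $p\ge1/(\sqrt n-3)$. For all $\varepsilon>0$ and $\gamma\ge0$, there is a weighted directed graph with loops on $n$ vertices, and a partition with $K=2$, from which the partitioner never terminates.
\end{enumerate}
\end{theorem}

In Theorem~\ref{t:kappa}(ii) the construction chooses $\varepsilon$. The next result uses the recommended value.

\begin{theorem}[The original parameters]\label{t:default}
Fix $C>0$, and let $p=1$, $\varepsilon=C/\|L\|_{\rm Fro}$ and $\gamma\in\{0,1/\varepsilon\}$.
\begin{enumerate}
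\item[(i)] For every $K\ge2$ and $\eta>0$, there are arbitrarily large simple directed graphs on which the partitioner, started from independent uniform labels, runs forever with probability at least $1-\eta$.
\item[(ii)] For $K=2$, there are arbitrarily large simple undirected graphs on which it has an orbit of period two.
\end{enumerate}
\end{theorem}

\subsection{Outline of the Paper}

In Section~\ref{s:analysis} we express the Hessian of $E$ through a flow on the graph and prove part (i) of Theorems~\ref{t:kappa} and~\ref{t:n}. We also show that minimizers of the relaxed energy are bang-bang for $p\le1$. Section~\ref{s:examples} contains the examples. Its main step turns a direction of positive curvature into a periodic orbit while keeping the bound on the degree ratio. Section~\ref{s:disc} discusses consequences and remaining questions.

\section{Analysis of the partitioner}\label{s:analysis}

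\subsection{Analysis of the relaxed energy}

For the examples we need general right-hand sides. Given nonzero vectors $a,b\ge0$, let
\[
u=(L+X)^{-1}b,\qquad v=(L+X)^{-T}a,\qquad E=\langle a,u\rangle=\langle b,v\rangle.
\]
We call $a=1$, $b=d$ the \emph{standard data}. Define
\[
\alpha=a\odot u,\qquad \beta=b\odot v,\qquad \mu=\alpha+\beta,\qquad \nu=\alpha-\beta,\qquad c_{ij}=v_iA_{ij}u_j.
\]
We write $\alpha(g)=\sum_i\alpha_ig_i$, and similarly for the other vectors, so that $\alpha(1)=\beta(1)=E$. The equations for $u$ and $v$ give the conservation law
\begin{equation}\label{e:flow}
(d_i+X_i)u_iv_i=\beta_i+\sum_jc_{ij}=\alpha_i+\sum_jc_{ji}.
\end{equation}
Finally, put
\[
Q(g)=\sum_{i,j}c_{ij}(g_i-g_j)^2+\mu(g^2),\qquad F=\max_{g\ne0}\frac{\nu(g)^2}{2E\,Q(g)}.
\]
The form $Q$ is positive definite, so $F$ depends continuously on $(a,b,X)$.

\begin{lemma}\label{l:hess}
The Hessian of $E^{-p}$ at $X$ is negative semidefinite if and only if
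\begin{equation}\label{e:crit}
(1+p)\,\alpha(g)^2\le E\,Q(g)\quad\text{for all }g.
\end{equation}
This is equivalent to $p\le(1-F)/(1+F)$. When it holds, the Hessian of $(\gamma+E)^{-p}$ is negative semidefinite for every $\gamma\ge0$.
\end{lemma}

\begin{proof}
As in \cite[Lemma 2.2]{BFMMO}, differentiating the inverse in a direction $h$ gives
\[
E'=-\langle v,h\odot u\rangle,\qquad E''=2\langle h\odot v,(L+X)^{-1}(h\odot u)\rangle.
\]
The relation $(L+X)(u\odot g)=h\odot u$ is a linear bijection between $h$ and $g$. In terms of $g$ we have $E'=-\alpha(g)$, and by \eqref{e:flow},
\[
E''=2\langle v\odot g,(L+X)(u\odot g)\rangle=2\sum_i(d_i+X_i)u_iv_ig_i^2-2\sum_{i,j}c_{ij}g_ig_j=Q(g).
\]
The second derivative of $(\gamma+E)^{-p}$ therefore has the sign of $(1+p)\alpha(g)^2-(\gamma+E)Q(g)$. This proves the first and last claims.

Write $g=y+g_0$, where $y$ is constant and $\mu(g_0)=0$. Then $Q(g)=2Ey^2+Q(g_0)$, $\nu(g)=\nu(g_0)$ and $\alpha(g)=Ey+\nu(g_0)/2$. The Cauchy--Schwarz inequality and its equality case give $\max\alpha(g)^2/Q(g)=E(1+F)/2$, which proves the remaining claim.
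\end{proof}

For the rest of this section we use the standard data.

\begin{remark}
The function $1/E$ is concave on $\{X\ge0,\ X\neq0\}$ exactly when $P$ is symmetric. Indeed, $F=0$ means $u=Dv$. With $x=D^{-1}X$ we have $(I-P+x)u=1$ and $(I-P^T+x)Dv=1$, so $u=Dv$ if and only if $(P-P^T)u=0$. As $X$ ranges over the positive vectors, $u$ ranges over an open set.
\end{remark}

Concavity in each separate coordinate always holds, and this suffices for the bang-bang property of minimizers. We interpret $(\gamma+E(0))^{-p}$ as $0$.

\begin{proposition}[Bang-bang minimizers]\label{p:bang}
Let $0<p\le1$ and $\gamma\ge0$. Every local minimizer of $\sum_j\bigl(\gamma+E(\varepsilon^{-1}(1-\phi_j))\bigr)^{-p}$ subject to $\phi_j\ge0$ and $\sum_j\phi_j=1$ consists of indicator functions.
\end{proposition}

\begin{proof}
Let $M=(L+X)^{-1}$. The matrix $M-Me_ie_i^TM/M_{ii}$ is the inverse of the principal submatrix of $L+X$ on $V\setminus\{i\}$, padded with zeros. It is nonnegative and nonzero, so $EM_{ii}>u_iv_i$. Since $\partial_iE=-u_iv_i$ and $\partial_i^2E=2u_iv_iM_{ii}$, we get $(1+p)(\partial_iE)^2<(\gamma+E)\partial_i^2E$. Thus $(\gamma+E)^{-p}$ is strictly concave in $X_i$. If two classes take fractional values at $i$, the energy is strictly concave along the segment that exchanges mass between them at $i$. An interior point of this segment cannot be a local minimizer.
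\end{proof}

\subsection{Concavity exponents}

\subsubsection{Directed graphs}
We reduce the bound on $F$ to an inequality along a single trajectory.

\begin{lemma}\label{l:1d}
Let $\rho\colon[0,T]\to[e^{-\lambda},e^\lambda]$ be piecewise constant, and put $f_1(t)=(T-t)\rho(t)$ and $f_2(t)=\int_0^t\rho$. Then
\[
\int_0^T\frac{(f_1-f_2)^2}{f_1+f_2}\,dt\le F_\dir\int_0^T(f_1+f_2)\,dt.
\]
Equality holds if $\rho=e^\lambda$ before time $T/(1+e^\lambda)$ and $\rho=e^{-\lambda}$ afterwards.
\end{lemma}

\begin{proof}
Put $W=(T-t)f_2$ and $z=\log(f_2/(T-t))$. Then $W'=f_1-f_2$, $z'=(f_1+f_2)/W$, and
\[
y:=\frac{f_2-f_1}{f_1+f_2}=\tanh\frac{z-\log\rho}{2}.
\]
For a bounded $C^1$ function $\psi$ we have $(W\psi(z))'=(f_1+f_2)(\psi'(z)-y\psi(z))$, and $W$ vanishes at both endpoints. It therefore suffices to find $\psi$ such that
\begin{equation}\label{e:calib}
y^2-y\psi(z)+\psi'(z)\le F_\dir\quad\text{whenever}\quad \tanh\frac{z-\lambda}2\le y\le\tanh\frac{z+\lambda}2.
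\end{equation}
For $z\ge0$ put $\theta=\tanh((z+\lambda)/2)\in[\theta_0,1)$ and
\[
\psi(z)=\frac23(\theta-\theta_0)\Bigl(1+\frac{\theta_0}{1+\theta}\Bigr),
\]
and extend $\psi$ to an odd function. By the symmetry $(y,z)\mapsto(-y,-z)$, we need only check $z\ge0$. Expanding gives
\[
(1-\theta^2)\psi=2F_\dir(\theta-\theta_0)-\tfrac23(\theta^3-\theta_0^3).
\]
Differentiating with $d\theta/dz=(1-\theta^2)/2$, we find $\theta^2-\theta\psi+\psi'=F_\dir$. Hence
\[
y^2-y\psi+\psi'-F_\dir=(y-\theta)(y+\theta-\psi).
\]
Here $-\theta_0\le y\le\theta$. Also $\psi\le\theta-\theta_0$, because $2\theta_0\le1+\theta$. So the product is nonpositive, which proves \eqref{e:calib}.

For the stated step function, $z$ changes sign at the jump. Thus $y=\tanh((z+\lambda)/2)$ when $z>0$ and $y=\tanh((z-\lambda)/2)$ when $z<0$, and \eqref{e:calib} is an equality in both cases.
\end{proof}

\begin{proposition}\label{p:dir}
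If $\kappa(G)\le\kappa$, then $F\le F_\dir$ for every $X$.
\end{proposition}

\begin{proof}
Rescale $\pi$ so that $\rho_i=1/\pi_i$ lies in $[e^{-\lambda},e^\lambda]$. Let $x=D^{-1}X$ and $R=(I-P+x)^{-1}$, so that $\alpha=u=R1$ and $\beta=Dv=R^T1$.

Let $Y_t$ be the continuous time chain with generator $P-I$, killed at rate $x$, and let $T$ be its lifetime. Then $R_{si}$ is the mean time spent at $i$ when starting from $s$. Start the chain from the finite measure $\pi\odot x$, and let $\Ex$ denote the resulting integral. Since $\pi^T(I-P+x)=(\pi\odot x)^T$, we have $\Ex\int_0^T1_{\{Y_t=i\}}dt=\pi_i$.

Form $f_1,f_2$ from $\rho(t)=\rho_{Y_t}$. The Markov property gives
\[
\Ex\int_0^T1_{\{Y_t=i\}}f_1\,dt=\pi_i\rho_iu_i=\alpha_i,\qquad
\Ex\int_0^T1_{\{Y_t=i\}}f_2\,dt=\sum_s\pi_s\rho_sR_{si}=\beta_i.
\]
By the Cauchy--Schwarz inequality for each $i$, followed by Lemma~\ref{l:1d},
\[
\sum_i\frac{\nu_i^2}{\mu_i}\le\Ex\int_0^T\frac{(f_1-f_2)^2}{f_1+f_2}\,dt\le2E\,F_\dir.
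\]
Hence $\nu(g)^2\le2EF_\dir\,\mu(g^2)\le2EF_\dir\,Q(g)$.
\end{proof}

\subsubsection{Undirected graphs}
Here the gradient term in $Q$ improves the bound.

\begin{proposition}\label{p:und}
If $G$ is undirected and $\kappa(G)\le\kappa$, then $F\le F_\und$ for every $X$.
\end{proposition}

\begin{proof}
We may assume $\nu\ne0$. Put $\ell_i=\log(u_i/v_i)$ and $m_i=|\nu_i|/\mu_i$. Since $A$ is symmetric,
\begin{equation}\label{e:tanh}
J_{ij}:=c_{ij}-c_{ji}=(c_{ij}+c_{ji})\tanh\frac{\ell_j-\ell_i}2,\qquad
\frac{\nu_i}{\mu_i}=\tanh\frac{\ell_i-\log d_i}2.
\end{equation}
By \eqref{e:flow}, the flow $J$ has divergence $\nu$. It moves toward larger values of $\ell$, so it is acyclic. Decompose it into flows of size $w_k>0$ along paths from $i_k$ to $j_k$. The paths starting at $i$ have total size $\max(\nu_i,0)$, and those ending at $i$ have total size $\max(-\nu_i,0)$. Put $r_k=(\ell_{j_k}-\ell_{i_k})/2>0$ and $\Delta_k=g_{i_k}-g_{j_k}$, so that $\nu(g)=\sum_kw_k\Delta_k$.

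By \eqref{e:tanh},
\[
0<\operatorname{artanh}m_{i_k}+\operatorname{artanh}m_{j_k}=\tfrac12\log(d_{j_k}/d_{i_k})-r_k\le\lambda-r_k.
\]
So $r_k<\lambda$, and concavity of $\tanh$ on $[0,\infty)$ gives $m_{i_k}+m_{j_k}\le2m(r_k)$. On an edge with $\ell_j>\ell_i$ we also have $c_{ij}+c_{ji}\ge2J_{ij}/(\ell_j-\ell_i)$. Applying Cauchy--Schwarz along each path, we obtain
\begin{align*}
Q(g)&\ge\sum_kw_k\Bigl(\frac{\Delta_k^2}{r_k}+\frac{g_{i_k}^2}{m_{i_k}}+\frac{g_{j_k}^2}{m_{j_k}}\Bigr)
\ge\sum_kw_k\Delta_k^2\Bigl(\frac1{r_k}+\frac1{2m(r_k)}\Bigr),\\
2E=\mu(1)&\ge\sum_kw_k\Bigl(\frac1{m_{i_k}}+\frac1{m_{j_k}}\Bigr)\ge\sum_kw_k\frac2{m(r_k)}.
\end{align*}
By \eqref{e:F}, $\bigl(\frac1r+\frac1{2m(r)}\bigr)\frac2{m(r)}\ge1/F_\und$. A last application of Cauchy--Schwarz gives $\nu(g)^2\le2EF_\und\,Q(g)$.
\end{proof}

\subsubsection{Graphs with $n$ vertices}

\begin{proposition}\label{p:n}
On every graph with $n$ vertices, \eqref{e:crit} holds with $p=1/(\sqrt n+1)$.
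\end{proposition}

\begin{proof}
Let $\tilde P=(D+X)^{-1}A$, which is substochastic. Consider the chain with initial law $\alpha/E=u/E$ that moves from $i$ to $j$ with probability $\tilde P_{ij}u_j/u_i$. With the remaining probability $d_i/((d_i+X_i)u_i)$, it stops. By \eqref{e:flow}, the mean number of visits to $i$ is $(d_i+X_i)u_iv_i/E$. Hence the mean number of steps from $i$ to $j$ is $c_{ij}/E$, and the final vertex has law $\beta/E$.

The probability that the trajectory begins with a given walk ending at $i$ is $\alpha_i/E$ times the $\tilde P$-weight of that walk. From each of the $n$ starting points, the walks that reach $i$ for the first time have total weight at most one. Therefore
\begin{equation}\label{e:visit}
\operatorname{Prob}(\text{the chain visits }i)\le n\alpha_i/E.
\end{equation}

To prove \eqref{e:crit} we may assume $\alpha(g)=E$. With $\varphi=1-g$ we have
\[
Q(g)-E=\sum_{i,j}c_{ij}(\varphi_i-\varphi_j)^2+\alpha(\varphi^2)+\beta\bigl((1-\varphi)^2\bigr).
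\]
Erase the loops of the trajectory. Let $y_0,\dots,y_k$ be the values of $\varphi$ along the resulting self-avoiding path, and put $y_{k+1}=1$. The quantity $\alpha(\varphi^2)/E$ equals $\Ex y_0^2$, and by \eqref{e:visit} it is at least $\frac1n\Ex\sum_{l\le k}y_l^2$. Combining these with weights $p$ and $1-p$, and using $(1-p)/n=p^2/(1-p)$, we get
\[
\frac{Q(g)}E-1\ge\Ex\Bigl[py_0^2+\sum_{l=0}^k\Bigl((y_{l+1}-y_l)^2+\frac{p^2}{1-p}y_l^2\Bigr)\Bigr].
\]
The $l$th summand equals $p(y_{l+1}^2-y_l^2)+(1-p)\bigl(y_{l+1}-\frac{y_l}{1-p}\bigr)^2$. By telescoping, the right side is at least $p$.
\end{proof}

\subsection{Optimization scheme}

The passage from concavity to termination is the standard linearization argument used in \cite{OWO} and \cite[Proposition 2.8]{BFMMO}.

\begin{proof}[Proof of Theorems~\ref{t:kappa}(i) and~\ref{t:n}(i)]
By Lemma~\ref{l:hess} and Propositions~\ref{p:dir}, \ref{p:und} and~\ref{p:n}, the function $f=(\gamma+E)^{-p}$ is concave on the convex set $\{X\ge0,\ X\ne0\}$. Its gradient at $X_j$ is $p\sigma_j$. Consider a step that changes the labels $j(i)$ to $j'(i)$, moves some vertex, and does not produce the class $V$. Then
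\[
\sum_j\bigl(f(X_j')-f(X_j)\bigr)\le-\frac p\varepsilon\sum_i\bigl(\sigma_{j'(i)}(i)-\sigma_{j(i)}(i)\bigr)<0.
\]
There are finitely many partitions, so the iteration terminates.
\end{proof}

\section{Nonconvergence results}\label{s:examples}

\subsection{Graphs with a given degree ratio}

\subsubsection*{From positive curvature to a periodic orbit.}
The partitioner only sees potentials with the values $0$ and $1/\varepsilon$, and for $K=2$ the two potentials are complementary. To imitate an arbitrary potential, we attach leaves whose labels never change. The leaves of class 2 supply the potential for class 1. By choosing their number, we also make the scores of class 2 act as prescribed thresholds.

\begin{lemma}\label{l:cycle}
Let $G_0$ be a simple Eulerian graph. Let $a,b,X$ be positive vectors on it such that $e^{-\lambda}\le b_i/a_i\le e^\lambda$ for all $i$ and $p>(1-F)/(1+F)$. Then the conclusion of Theorem~\ref{t:kappa}(ii) holds. If $G_0$ is undirected, so are the resulting graphs.
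\end{lemma}

\begin{proof}
Write $L_0$ for the Laplacian of $G_0$ and $\omega_i=b_i/a_i$. Let $\sigma=\nabla(E^{-p})/p=u\odot v/E^{1+p}$, regarded as a function of the potential for the data $a,b$. We take $\gamma=0$ until the end of the proof.

\emph{Step 1: thresholds.}
By Lemma~\ref{l:hess}, the Hessian $H$ of $E^{-p}$ at $X$ has an eigenvector $h$ with positive eigenvalue. Thus $h_i(Hh)_i>0$ whenever $h_i\ne0$. Perturbing the nonzero entries and scaling, we obtain a nonzero integer vector $h$ with this property. Let $h^\pm$ be its positive and negative parts and $I_\pm=\{i:\pm h_i>0\}$. We have
\[
\sigma(X+th^+)-\sigma(X+th^-)=tHh/p+O(t^2).
\]
Fix $t>0$ so small that the $i$th entry of this difference has the sign of $h_i$ whenever $h_i\neq0$. Choose $\vartheta_i>0$ strictly between the two numbers $\sigma_i(X+th^\pm)$ if $h_i\ne0$, and below both if $h_i=0$. Then
\begin{equation}\label{e:flip}
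\sigma_i(X+th^\pm)<\vartheta_i\ \text{ for }i\in I_\mp,\qquad \sigma_i(X+th^\pm)>\vartheta_i\ \text{ for }i\notin I_\mp.
\end{equation}

\emph{Step 2: a reduced model.}
Put $k_i=\max(|h_i|,1)$. Let $M>0$ be a number and $s$ a positive vector, and write $a^1=a$, $a^2=s$. For $I\in\{I_+,I_-\}$, viewed as the set held by class 2, define
\begin{gather*}
Z^1=X+tk\odot\chi_I,\qquad Z^2=M+tk\odot(1-\chi_I),\\
\hat u^j=(L_0+Z^j)^{-1}(\omega\odot a^j),\qquad \hat v^j=(L_0+Z^j)^{-T}a^j,\\
\hat E_1=\langle a,\hat u^1\rangle+\sum_i\frac{\omega_ia_i^2}M,\qquad
\hat E_2=\langle s,\hat u^2\rangle+\sum_i\frac{\omega_is_i^2}{X_i},
\end{gather*}
and let $\hat\sigma^j=\hat u^j\odot\hat v^j/\hat E_j^{1+p}$. For $I=I_\pm$ we have $Z^1=X+th^\pm$, so $\hat\sigma^1\to\sigma(X+th^\pm)$ as $M\to\infty$.

Put $B=\sum_i\vartheta_i/X_i$, and choose $s$ by
\[
\omega_is_i^2=\zeta\vartheta_i,\qquad \zeta^p=M^{-2}B^{-1-p}.
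\]
As $M\to\infty$, the matrix $M(L_0+Z^2)^{-1}$ tends to the identity, while $s/\sqrt\zeta$ is a fixed positive vector. Hence $\hat u^2_i\hat v^2_i\sim\zeta\vartheta_i/M^2$ and $\hat E_2\sim\zeta B$, so $\hat\sigma^2\to\vartheta$ for both choices of $I$. By \eqref{e:flip}, we can fix $M$ such that for $I=I_\pm$ we have $\hat\sigma^2>\hat\sigma^1$ on $I_\mp$ and $\hat\sigma^2<\hat\sigma^1$ elsewhere.

\emph{Step 3: a weighted graph.}
Let $N$ be large and $1/\varepsilon=t$. Attach the following leaves to each vertex $i$ of $G_0$ by undirected edges:
\begin{itemize}
\item $\lfloor Na_i\rfloor$ leaves of class 1, with equal edge weights summing to $M$;
\item $\lfloor Ns_i\rfloor$ leaves of class 2, with equal edge weights summing to $X_i$;
\item $k_i-1$ \emph{followers}, each with edge weight $N$ and the same label as $i$.
\end{itemize}
Give $i$ the label 2 exactly when $i\in I$. For now, replace the right-hand side $d$ in \eqref{e:uv} by the vector equal to $\omega_i$ on $i$ and all its leaves. Step 4 will make this vector proportional to the degrees.

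A leaf $z$ of $i$ with edge weight $w$ and potential $y\in\{0,t\}$ satisfies
\begin{equation}\label{e:leaf}
u(z)=\frac{wu(i)+\omega_i}{w+y},\qquad v(z)=\frac{wv(i)+1}{w+y}.
\end{equation}
Eliminating it adds $wy/(w+y)$ to the potential at $i$. It also adds $\omega_iw/(w+y)$ and $w/(w+y)$ to the two right-hand sides there.

Consider the equations of class $j$ as $N\to\infty$. Among the first two kinds of leaves, those of class $j$ add no potential, and add $N\omega_ia^j_i+O(1)$ and $Na^j_i+O(1)$ to the right-hand sides. Those of the other class add their total edge weight to the potential, up to $o(1)$, and add $O(1)$ to the right-hand sides. A follower adds $y+o(1)$ to the potential and $O(1)$ to the right-hand sides. Thus $u_j/N\to\hat u^j$ and $v_j/N\to\hat v^j$ on $G_0$, and each follower has the same limits as its neighbor. Summing \eqref{e:leaf} over the leaves gives $E_j/N^2\to\hat E_j$.

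It follows that $N^{2p}\sigma_j\to\hat\sigma^j$ on $G_0$, with the same limits on the followers. At any other leaf, \eqref{e:leaf} shows that $u_jv_j$ is at least of order $N^2$ for its own class and is $O(1)$ for the other class. Since $E_1/E_2$ has a positive finite limit, these leaves keep their labels. For large $N$, one step therefore exchanges the partitions given by $I_+$ and $I_-$, and all comparisons of scores are strict. Fix such an $N$.

\emph{Step 4: a simple graph.}
By strictness, we may make the leaf weights and the $\omega_i$ rational, keeping $\omega_i\in[e^{-\lambda},e^\lambda]$. Multiply all weights and $1/\varepsilon$ by a common integer so that the weights become integers. Next, multiply $\omega$ by an integer so that at each vertex it is an integer exceeding the degree by at least two. These operations multiply all scores by a common factor. Add loops to raise the degrees to these values, which does not change $L$. We now have an Eulerian graph with integer weights $A_{ij}$, degree ratio at most $\kappa$, and an orbit of period two for the standard data. This fixes $\varepsilon$.

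For a large even $q$, choose sets $\Sigma_{ij}\subset\mathbb Z_q$ of size $A_{ij}$. We require $\Sigma_{ii}=-\Sigma_{ii}$, $0\notin\Sigma_{ii}$ and $\pm1\in\Sigma_{ii}$, using $q/2$ when $A_{ii}$ is odd. In the undirected case we also require $\Sigma_{ji}=-\Sigma_{ij}$. On $V\times\mathbb Z_q$, draw an arc from $(i,y)$ to $(j,y')$ when $y'-y\in\Sigma_{ij}$. The new graph is simple, strongly connected and Eulerian, has the same degrees, and is undirected if $G_0$ is.

On functions that depend only on $i$, the new $L$ and $L^T$ act as the old ones. So the solutions $u_j,v_j$ lift, each $E_j$ is multiplied by $q$, and the orbit lifts. Finally, for any fixed $\gamma$ we have $(\gamma+qE_j)/(qE_j)\to1$ as $q\to\infty$. The strict comparisons thus persist with the shift $\gamma$ when $q$ is large.
\end{proof}

\subsubsection*{Extremal cycles and paths.}

\begin{proof}[Proof of Theorem~\ref{t:kappa}(ii)]
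By Lemma~\ref{l:cycle}, it suffices to find admissible data for which $F$ exceeds any given number below $F_\dir$, or below $F_\und$ in the undirected case. By continuity of $F$, we may allow zero entries in $X$, and vertices with $a_i=b_i=0$.

\emph{Directed case.} Let $\rho,f_1,f_2$ be the equality case of Lemma~\ref{l:1d} with $T=1$. Take the directed cycle $1\to2\to\dots\to N\to1$ with $a_i=\rho(i/N)$, $b_i=1$, $X_N=N$, and $X_i=0$ for $i<N$. Then
\[
u_i=N-i+1,\qquad v_N=\frac1N\sum_la_l,\qquad v_i=v_N+\sum_{l\le i}a_l\quad(i<N).
\]
So $\alpha_i=Nf_1(i/N)+O(1)$ and $\beta_i=Nf_2(i/N)+O(1)$ for $i<N$, while $\mu_N=O(1)$ and $c_{ij}=O(N^2)$. Let $g_i=\psi(i/N)$, where $\psi\neq0$ is smooth and compactly supported in $(0,1)$. The gradient term of $Q(g)$ is $O(N)$, whereas $\mu(g^2)$ is of order $N^2$. Hence
\[
\liminf_{N\to\infty}F\ge\frac{\bigl(\int(f_1-f_2)\psi\bigr)^2}{\int(f_1+f_2)\,\int(f_1+f_2)\psi^2}.
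\]
As $\psi\to(f_1-f_2)/(f_1+f_2)$ in $L^2$, the right side tends to $F_\dir$.

\emph{Undirected case.} If $\kappa=1$, a single edge with $a=b=X=1$ suffices, since $F\ge0$. Otherwise fix $0<r<\lambda$, and put $m=m(r)$ and $k=r/N$. On the undirected path with vertices $0,\dots,N$, set
\[
u_i=\frac1{v_i}=e^{ki-r/2},\qquad X_i=2\cosh k-2\quad(0<i<N),\qquad X_0=X_N=\cosh k-1+\frac{\sinh k}m.
\]
Define $a=(L+X)v$ and $b=(L+X)u$. Both vanish at the interior vertices, and
\[
\alpha_0=\beta_N=(m^{-1}+1)\sinh k,\qquad \beta_0=\alpha_N=(m^{-1}-1)\sinh k.
\]
Therefore $b_0/a_0=\frac{1-m}{1+m}e^{-r}=e^{-\lambda}$, and likewise $b_N/a_N=e^\lambda$. Each edge has $c_{ij}+c_{ji}=2\cosh k$. For $g_i=1-2i/N$ we find
\[
\nu(g)=4\sinh k,\qquad 2E=\frac{4\sinh k}m,\qquad Q(g)=\frac{4\sinh k}m+\frac{8\cosh k}N.
\]
Thus $\liminf_NF\ge rm^2/(r+2m)$. Taking the supremum over $r$ finishes the proof.
\end{proof}

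\subsection{Graphs with a given number of vertices}

In the next example, most walkers start at the entrance of a directed path and end in a trap at its exit. The entire path changes class at every step.

\begin{proof}[Proof of Theorem~\ref{t:n}(ii)]
By scaling the weights we may assume $\varepsilon=1$. Put $m=\lceil\sqrt n\log n\rceil$ and $N=n-m-2$, which is positive for $n\ge16$. Let
\[
\varphi_s=(1-n^{-1/2})^{m+1-s}\quad(1\le s\le m+1),\qquad h_i=\varphi_{i+1}-\varphi_i=\varphi_{i+1}/\sqrt n\quad(1\le i\le m).
\]
The graph has $N$ sources, path vertices $1,\dots,m$ and two traps $z_1,z_2$. It depends on a small $t>0$ and a large $R$.
\begin{itemize}
\item Each source has an arc of weight $R$ to vertex $1$.
\item Vertex $i$ has out-degree $1/(th_i)$. For $i<m$ all of it goes to $i+1$, and for $i=m$ it is divided equally between the traps.
\item Each trap has out-degree one. It sends weight $R^{-1}$ to the other trap, divides weight $R^{-2}$ equally among the sources, and keeps the rest in a loop.
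\end{itemize}
Consider any partition with $z_1\in S_1$ and $z_2\in S_2$ in which the path lies in a single class. For class $j$, the vector $x=(X_j(i)/d_i)_{i\le m}$ equals $0$ if $j$ holds the path, and equals $th$ otherwise. Put $a_1=N+1$, $a_{m+1}=2$ and $a_s=1$ for $1<s\le m$, so that $\sum_sa_s=n$.

Let $R\to\infty$. The equations for $U=u_j/R$ converge to the nonsingular system
\[
U(z_j)=1+U(z_{3-j}),\qquad U(z_{3-j})=0,\qquad (1+x_i)U_i=U_{i+1},\qquad U(\text{source})=U_1,
\]
where $U_{m+1}$ denotes the average over the traps. For $w=Dv_j$, use $w(z_j)/R$ as an unknown in place of $w(z_j)$. The equations then converge to the triangular system
\[
w(\text{source})=1,\qquad(1+x_i)w_i=a_i+w_{i-1},\qquad \frac{w(z_j)}R=1+\frac{w_m}2,\qquad w(z_{3-j})=1+\frac{w_m}2+\frac{w(z_j)}R,
\]
with $w_0=0$. The exact equation at $z_{3-j}$ also gives $u_j(z_{3-j})=O(1)$. Solving the limit systems, we get
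\[
\frac{E_j}R\to\frac{\hat E(x)}2,\qquad \frac{d_iu_j(i)v_j(i)}R\to-\frac{\partial_i\hat E(x)}2,\qquad\text{where}\quad
\hat E(x)=\sum_{s=1}^{m+1}a_s\prod_{l=s}^m\frac1{1+x_l}.
\]
These limits do not depend on the labels of the sources. At $z_j$, the product $uv$ is of order $R^2$ for class $j$ and is bounded for the other class. So the traps keep their labels when $R$ is large.

It remains to show that $-\partial_i\hat E/\hat E^{1+p}$ is larger at $x=th$ than at $x=0$, for every $i$. Put $\bar\varphi=\frac1n\sum_sa_s\varphi_s$. Since $\sum_{l\ge s}h_l=1-\varphi_s$, the logarithmic derivative of this quantity at $t=0$ is
\begin{equation}\label{e:logder}
p-h_i+\frac{\sum_{s\le i}a_s\varphi_s}{\sum_{s\le i}a_s}-(1+p)\bar\varphi\ \ge\ p(1-\bar\varphi)-h_i-\frac1n\sum_{s>i}a_s\varphi_s.
\end{equation}
Put $\eta=(\sqrt n+2)/n$. Summing a geometric series gives $\sum_{s>i}a_s\varphi_s\le2+\sqrt n(1-\varphi_{i+1})$, so $h_i+\frac1n\sum_{s>i}a_s\varphi_s\le\eta$. Moreover $N\varphi_1\le1$ and $\sum_{s\le m}\varphi_s\le\sqrt n-1$, so $\bar\varphi\le\eta$. Thus \eqref{e:logder} is at least $p(1-\eta)-\eta$. This is positive, because $(1-\eta)/\eta>\sqrt n-3$.

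Fix $t$ small and then $R$ large. At every step, the whole path moves to the class that does not hold it.
\end{proof}

\subsection{The original parameters}

We now take $p=1$, $\varepsilon=C/\|L\|_{\rm Fro}$ and $\gamma\in\{0,1/\varepsilon\}$. In the graphs below, the vertices of bounded degree keep their labels and a few hubs oscillate.

\subsubsection*{Reduction to the hubs.}
Let $\Gamma$ be a simple graph whose vertices are divided into a nonempty independent set $H$ of \emph{hubs} and a remainder $W$. Let $G_N$ consist of $N$ copies of $\Gamma$ glued along $H$. The parameter $\varepsilon$ is computed from $G_N$, but from here on $A,d,L$ refer to $\Gamma$. The squared Frobenius norm of the Laplacian of $G_N$ is $N^2\|d_H\|_2^2+O(N)$, so
\[
(\varepsilon N)^{-1}\to x:=\|d_H\|_2/C>0.
\]

Fix a random labeling of $W$ whose law is invariant under permutations of the labels. Let $U\subset W$ be the set with label 1, and let $\bar G=\Ex[(L_{UU})^{-1}]$, with each inverse padded by zeros to a matrix on $W$. Define
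\[
\Lambda=L_{HH}-A_{HW}\bar GA_{WH},\qquad a=A_{WH}^T\bar G^T1,\qquad b=d_H+A_{HW}\bar Gd_W,\qquad c=\langle1,\bar Gd_W\rangle.
\]
Here $(\bar Gd_W)_z$ is the mean exit time from $U$ of a walker started at $z$. The entry $(\bar GA_{WH})_{zh}$ is the probability that $z\in U$ and that this walker leaves $U$ at the hub $h$.

\begin{lemma}\label{l:hub}
Suppose $\Lambda$ has a positive diagonal and is strictly diagonally dominant. Label $G_N$ so that the empirical distribution of the labelings of the copies of $W$ converges to the given law. For large $N$, and for every labeling of the hubs, one step of the partitioner fixes all labels outside $H$. Moreover, let $\xi$ be the indicator of the hubs outside class $j$, and put $M=(\Lambda+x\xi)^{-1}$. Then
\[
u_j|_H\to Mb,\qquad v_j|_H\to M^Ta,\qquad E_j/N\to c+a^TMb>0.
\]
\end{lemma}

\begin{proof}
Fix a class $j$. In a copy of $W$ with potential $X_W$, put $G_\varepsilon=(L_{WW}+X_W)^{-1}$. Then
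\[
u_W=G_\varepsilon(d_W+A_{WH}u_H),\qquad v_W=G_\varepsilon^T(1+A_{HW}^Tv_H).
\]
As $\varepsilon\to0$, the matrix $G_\varepsilon$ tends to the padded inverse of $L$ on the vertices of class $j$ in that copy. Its average over the copies therefore tends to $\bar G$. Substituting in the equations at the hubs and dividing by $N$ gives the first two limits. Summing $u_W$ over the copies gives the third, which is positive because $c>0$.

In particular, $u_j$ and $v_j$ are bounded on all of $G_N$. At a vertex $z\notin H$, the equations \eqref{e:uv} now give $u_j(z)v_j(z)\ge1/d_z$ if $z\in S_j$, and $u_j(z)v_j(z)=O(\varepsilon^2)$ otherwise. The numbers $\gamma+E_j$ are all of order $N$, so $z$ keeps its label. These estimates are uniform over the finitely many labelings of $H$.
\end{proof}

We will use families of graphs $\Gamma$, indexed by $r$, in which the hubs $h_1,\dots,h_m$ and the number $x$ are fixed. As $r\to\infty$, they will satisfy
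\begin{equation}\label{e:dom}
a/a_1\to e_1,\qquad b/b_m\to e_m,\qquad \frac{c+x}{a_1b_m}\to0,\qquad\Lambda\to\Lambda_\infty.
\end{equation}
Let $N\to\infty$ and then $r\to\infty$. By Lemma~\ref{l:hub}, the scores at the hubs then satisfy
\begin{equation}\label{e:hubscore}
N^2a_1b_m\,\sigma_j(h_i)\to\frac{M_{1i}M_{im}}{M_{1m}^2},\qquad M=(\Lambda_\infty+x\xi)^{-1}.
\end{equation}

\subsubsection*{A directed example with random initialization.}

\begin{proof}[Proof of Theorem~\ref{t:default}(i)]
Call a labeling of $m$ hubs \emph{unbalanced} if the numbers of hubs in some two classes differ by at least two. By the central limit theorem, we can fix $m\ge K$ such that independent uniform labels are unbalanced with probability at least $1-\eta/2$.

The set $W$ consists of connectors $y_1,\dots,y_{m-1}$, trap vertices $z_1,\dots,z_r$, and $s$ sources. The arcs of $\Gamma$ are
\[
h_i\to y_i\to h_{i+1}\quad(i<m),\qquad h_m\to z_1,\qquad z_k\to z_{k+1}\quad(k<r),\qquad z_k\to z_l\quad(l<k<r),
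\]
together with arcs from $z_r$ to every source and from every source to $h_1$. This graph is simple and strongly connected, and $x=\sqrt m/C$.

Use independent uniform labels on $W$. With $\mathsf S=\sum_{i<m}e_ie_{i+1}^T$ we find
\[
\Lambda=I-K^{-1}\mathsf S-K^{-r-1}e_me_1^T,\qquad a_1\ge s/K,\qquad a_i=1/K\ \ (i>1),\qquad b_i=1+1/K\ \ (i<m).
\]
Let $t_k$ be the mean hitting time of $z_{k+1}$ from $z_k$. Then $t_1=1$ and $t_k\ge\frac{k-1}k(t_{k-1}+t_k)$, so $t_k\ge(k-1)!$. The whole trap lies in $U$ with probability $K^{-r}$. Hence $b_m\ge K^{-r}(r-2)!\to\infty$.

The mean hitting time of $H$ is one from a source, and from every other vertex it does not depend on $s$. So $c\le s+c_0(m,r)$ for some $c_0(m,r)$. Choosing $s\ge\max(r,c_0(m,r))$, we obtain \eqref{e:dom} with $\Lambda_\infty=I-K^{-1}\mathsf S$.

In \eqref{e:hubscore} we now have $M_{il}=K^{i-l}\prod_{k=i}^l(1+x\xi_k)^{-1}$ for $i\le l$. The limiting score at $h_i$ is therefore
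\[
K^{m-1}\prod_{k\ne i}(1+x\xi_k).
\]
This is strictly decreasing in the number of other hubs that the class holds. Fix $r$ large and then take $N$ large. By the law of large numbers and Lemma~\ref{l:hub}, with probability at least $1-\eta/2$ the initial labels outside $H$ have the following properties. They include all $K$ labels, and for every labeling of the hubs they are fixed by one step. In that step, each hub moves to a class that holds the fewest of the other hubs.

Suppose the hubs are unbalanced. A class with the most hubs holds at least two of them. After any one hub is removed, it still holds more than a class with the fewest. It therefore loses all its hubs in the next step. The $m\ge K$ hubs then lie in at most $K-1$ classes, so the new labeling is again unbalanced. By induction, the partition changes at every step.
\end{proof}

\subsubsection*{An undirected example.}

\begin{proof}[Proof of Theorem~\ref{t:default}(ii)]
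Let $\Gamma$ consist of a path $h_1,y,h_2$, a star on $r^3$ vertices whose center is joined to $h_1$, and a clique on $r^2$ vertices, one of which is joined to $h_2$. Here $m=2$ and $x=\sqrt8/C$. For even $N$, give half the copies of $W$ the constant label 1 and the other half the constant label 2. Then $\bar G=\frac12(L_{WW})^{-1}$, and
\[
\Lambda=\frac14\begin{pmatrix}5&-1\\-1&5\end{pmatrix},\qquad a=\tfrac12\bigl(r^3+\tfrac12,\ r^2+\tfrac12\bigr).
\]
If a set is attached to the rest of an undirected graph by a single edge, the mean exit time from its attachment vertex is the sum of the degrees in the set. Thus the mean hitting time of $H$ is $\Theta(r^3)$ throughout the star and $\Theta(r^4)$ throughout the clique. It follows that $b_1=\Theta(r^3)$, $b_2=\Theta(r^4)$ and $c=O(r^6)$, while $a_1b_2=\Theta(r^7)$. So \eqref{e:dom} holds.

The limit \eqref{e:hubscore} at $h_i$ is $M_{ii}/M_{12}=5+4x\xi_{3-i}$. For large $r$ and then large $N$, each hub therefore moves to the class that does not hold the other hub, and all other labels stay fixed. Starting with both hubs in class 1 gives an orbit of period two.
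\end{proof}

\section{Discussion}\label{s:disc}

By Proposition~\ref{p:bang}, the relaxations proposed in \cite{BFMMO} have partitions as their minimizers. The failure of convergence comes from moving all vertices at once. The subgraph detector of \cite{BFMMO} uses only convexity of $E$ and is not affected.

\subsection{Choice of normalization}
Changing the exponent in \eqref{e:score} restores termination and requires no additional linear solves per step. One may take $p=1/(1+\frac12\log(d_{\max}/d_{\min}))$ on undirected graphs, $p=p_\dir(d_{\max}/d_{\min})$ on Eulerian graphs, and $p=1/(\sqrt n+1)$ on all graphs. Theorems~\ref{t:kappa} and~\ref{t:n} show that a shift $\gamma$ chosen independently of the graph does not remove the obstruction. A shift that depends on the graph can help: by the proof of Lemma~\ref{l:hess}, the Hessian of $(1+\delta E)^{-1}$ at $X$ is negative semidefinite exactly when $\delta EF\le1$.

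\subsection{Remaining questions}
In the examples for Theorems~\ref{t:kappa} and~\ref{t:default}, most vertices keep their labels. These examples are therefore consistent with the good empirical performance reported in \cite{BFMMO}. We do not know whether a fixed positive fraction of the vertices can oscillate on large simple graphs when $\varepsilon=C/\|L\|_{\rm Fro}$. We also have not determined the termination threshold for a given $\kappa$ when $\varepsilon$ is restricted to this value.

\end{document}
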